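\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\de}{\,\mathrm{d}}
\newcommand{\leqc}{\leq_{c}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title[Inconsistency of sampled martingale optimal transport]{Inconsistency of sampled martingale optimal transport\\ in dimension $\boldsymbol{d\geq 2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Monte Carlo scheme of Alfonsi, Corbetta and Jourdain samples the two marginals of a martingale transport problem, restores the convex order by a Wasserstein projection of order $\rho\in(1,\infty)$, and solves the resulting linear program. We prove that it is consistent for all compactly supported marginals and continuous costs if and only if $d=1$. We give an explicit pair in the plane for which, with the cost $\|y-x\|$, the computed value almost surely does not converge to the true one, and exceeds it by a fixed amount with asymptotic probability at least $1/2$. The first marginal has a bounded density and the second has a singular part on a circle. Thus the instability found by Br\"uckerhoff and Juillet is produced by sampling noise alone, in every dimension in which it exists. For $d\leq3$ and compactly supported marginals we also show that convergence in probability is restored if the martingale constraint is relaxed, in $L^1$, by an arbitrarily small fixed fraction of the projection distance.
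\end{abstract}

\maketitle

\section{Introduction}

Let $\mu$ and $\nu$ be compactly supported probability measures on $\R^d$ that are in convex order, $\mu\leqc\nu$. We write $\Pi(\mu,\nu)$ for their couplings, $\Pi_M(\mu,\nu)$ for their martingale couplings, and $\W_\rho$ for the Wasserstein distance of order $\rho$ built on the Euclidean norm $\|\cdot\|$. For a continuous cost $c$ we want to compute
\begin{equation}\label{eq:MOT}\tag{MOT}
V^M_c(\mu,\nu)=\min_{\pi\in\Pi_M(\mu,\nu)}\int c\de\pi
\end{equation}
from samples.

Let $(X_i,Y_i)_{i\geq1}$ be i.i.d.\ pairs whose law is any element of $\Pi(\mu,\nu)$. This covers two independent samples as well as simulated paths of a martingale. The empirical measures $\mu_n=\frac1n\sum_{i\leq n}\delta_{X_i}$ and $\nu_n=\frac1n\sum_{j\leq n}\delta_{Y_j}$ are usually not in convex order. Alfonsi, Corbetta and Jourdain \cite{ACJ} therefore fix $\rho\in(1,\infty)$, in practice $\rho=2$, and solve
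\begin{equation}\label{eq:P}\tag{P}
D_n^\rho:=\min_{a}\ \frac1n\sum_{i=1}^n\Big\|X_i-\sum_{j=1}^na_{ij}Y_j\Big\|^\rho
\end{equation}
over the doubly stochastic $n\times n$ matrices $a$. By strict convexity the points $B_i=\sum_ja_{ij}Y_j$ are the same for all minimizers. The measure $\bar\mu_n=\frac1n\sum_i\delta_{B_i}$ is the $\W_\rho$-projection of $\mu_n$ on the set of measures dominated by $\nu_n$ in convex order, and $D_n=\W_\rho(\mu_n,\bar\mu_n)$ \cite[Theorem 2.1]{ACJ}. Moreover, by \cite[Section 3]{ACJ},
\begin{equation}\label{eq:ACJ}
\W_\rho(\bar\mu_n,\mu)\leq2\W_\rho(\mu_n,\mu)+\W_\rho(\nu_n,\nu),
\end{equation}
so that $\bar\mu_n\to\mu$ and $D_n\to0$ almost surely. The output of the scheme is the value of a linear program,
\[
\widehat V_{c,n}:=V^M_c(\bar\mu_n,\nu_n).
\]
We ask whether it converges to $V_c^M(\mu,\nu)$.

\subsection*{Consistency in $\boldsymbol{d=1}$}

On the line the value of \eqref{eq:MOT} is continuous in the marginals. This is due to Backhoff-Veraguas and Pammer \cite{BP} and to Wiesel \cite{Wi}, see also \cite{BJMP}. Together with \eqref{eq:ACJ} it gives $\widehat V_{c,n}\to V^M_c(\mu,\nu)$ almost surely.

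Br\"uckerhoff and Juillet \cite{BJ} showed that continuity fails for $d\geq2$. They name two reasons to care about it: discretization schemes, among them that of \cite{ACJ}, and noisy data. Their counterexample does not settle either matter. It is a sequence of marginals in which all mass is forced to move along exactly parallel lines, and one may hope that random data never produce such an alignment.

Some discretizations do converge in all dimensions. This holds for the quantization method of Jourdain and Pag\`es \cite{JP}. It also holds for the linear programs of Guo and Ob\l\'oj \cite[Theorem 2.2]{GO}, in which the martingale constraint is relaxed by at least the $\W_1$-error of the marginals. Recently, Mattesini and Wiesel \cite{MW} proved continuity along sequences that admit martingale couplings with densities bounded above and below, uniformly along the sequence, provided that $\nu$ is not carried by a hyperplane. On the negative side, Beiglb\"ock, Hasenbichler and Pammer \cite{BHP} constructed marginals converging in total variation along which stretched Brownian motion is unstable. These results do not decide what happens to $\widehat V_{c,n}$.

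\subsection*{Inconsistency in $\boldsymbol{d\geq2}$}

Our main result is that the scheme fails in every dimension other than one.

\begin{theorem}\label{thm:main}
Let $d\geq2$ and $\eta\in(0,1)$. There are compactly supported probability measures $\mu\leqc\nu$ on $\R^d$ such that the following holds for every $\rho\in(1,\infty)$ and every law of $(X_1,Y_1)$ in $\Pi(\mu,\nu)$.
\begin{itemize}
\item[(i)] For $c(x,y)=\|y-x\|$ and for $c(x,y)=-\|y-x\|$ there is $\delta>0$ such that
\begin{equation}\label{eq:fail}
\begin{gathered}
\liminf_{n\to\infty}\PP\big(\widehat V_{c,n}\geq V^M_c(\mu,\nu)+\delta\big)\geq\frac12,\\
\limsup_{n\to\infty}\widehat V_{c,n}\geq V^M_c(\mu,\nu)+\delta\quad\text{almost surely.}
\end{gathered}
\end{equation}
\item[(ii)] There is a smooth bounded cost $c$ with $V_c^M(\mu,\nu)=0$ and $\int c\de\pi\leq1$ for all $\pi\in\Pi_M(\mu,\nu)$, for which \eqref{eq:fail} holds with $\delta=1-\eta$.
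\end{itemize}
\end{theorem}

In financial terms, (ii) says that the computed lower price bound can miss almost the whole interval of arbitrage-free prices.

It suffices to treat $d=2$, because \eqref{eq:P} is unchanged when the plane is embedded isometrically in $\R^d$. Fix $t\in(0,10^{-4}]$ such that $1/t$ is an integer, and put
\[
I=[1+t,1+2t],\qquad J=[2,3].
\]
Let $\sigma_r$ be the uniform law on the circle of radius $r$, and $\upsilon$ the uniform law on the disc of radius $1/2$, both centred at the origin. Our example is
\begin{equation}\label{eq:example}
\mu=(1-t)\,\upsilon+\int_I\sigma_r\de r,\qquad
\nu=(1-t^2)\,\sigma_1+t^2\int_J\sigma_s\de s.
\end{equation}
The weights are chosen so that the convex function $\Phi(x)=(\|x\|-1)_+$ has the same integral $\frac32t^2$ under both measures. For $\pi\in\Pi(\mu,\nu)$ let $\gamma_\pi$ be the restriction to $I\times J$ of the law of $(\|x\|,\|y\|)$ under $\pi$.

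\begin{lemma}\label{lem:couplings}
The measures \eqref{eq:example} are in convex order, and $\gamma_\pi$ has mass $t^2$ for all $\pi\in\Pi_M(\mu,\nu)$. For each of the costs $\pm\|y-x\|$ there is a compact Lebesgue-null set $\Gamma\subset I\times J$ that carries $\gamma_\pi$ for every minimizer $\pi$ of \eqref{eq:MOT}.
\end{lemma}

The sampled couplings cannot concentrate near such a set. Let $E_n$ be the event that the projection is not a translation, i.e.\ that the vectors $X_i-B_i$, $i\leq n$, are not all equal. For a minimizer $a$ of \eqref{eq:P} set
\[
\pi^a=\frac1n\sum_{i,j}a_{ij}\,\delta_{(X_i,Y_j)}.
\]

\begin{proposition}\label{prop:diffuse}
Let $\mu,\nu$ be given by \eqref{eq:example}.
\begin{itemize}
\item[(i)] We have $\liminf_n\PP(E_n)\geq\frac12$, and almost surely $E_n$ occurs for infinitely many $n$.
\item[(ii)] There is $\tau>0$, depending only on $t$, with the following property. Let $A\subset I\times J$ be a Borel set of Lebesgue measure $|A|\leq\tau$. Almost surely, for all large $n$ for which $E_n$ occurs, every minimizer $a$ of \eqref{eq:P} satisfies
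\[
\pi^a\big(\{(x,y):(\|x\|,\|y\|)\in A\}\big)\leq2000\,t^3.
\]
\end{itemize}
\end{proposition}

The proof of (ii) has three parts. The projection comes with a convex potential, and mass can only move inside the cells on which this potential is affine. First, the example is rigid: on $E_n$ the normalized potential is close to a positive multiple of $\Phi$ plus an affine function, so the outer cells are thin radial needles. Second, a needle has to absorb all sample points on the arc of the unit circle at its foot. The circle carries far more mass than the needles can absorb, and this forces most points of the annulus $\{\|x\|\in I\}$ into needles that contain a \emph{bounded} number of the $B_i$. Third, needles do not cross. A counting argument then shows that they cannot pair many points with prescribed radii.

\subsection*{A remedy in $\boldsymbol{d\leq3}$}

Following \cite{GO}, we measure how far a coupling $\pi$ with first marginal $\alpha$ is from being a martingale coupling by
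\[
\operatorname{def}(\pi)=\int\Big\|x-\int y\de\pi_x(y)\Big\|\de\alpha(x).
\]
In low dimension, relaxing the constraint by any fixed fraction of $D_n$ is enough. This tolerance is computed from the data, and no irreducibility or regularity of the marginals is needed.

\begin{theorem}\label{thm:cure}
Let $d\leq3$, let $\mu\leqc\nu$ be compactly supported, and let $c$ be continuous. For every $\rho\in(1,\infty)$, every law of $(X_1,Y_1)$ in $\Pi(\mu,\nu)$ and every $\eta>0$,
\[
\min\Big\{\int c\de\pi:\ \pi\in\Pi(\bar\mu_n,\nu_n),\ \operatorname{def}(\pi)\leq\eta D_n\Big\}\longrightarrow V^M_c(\mu,\nu)\quad\text{in probability.}
\]
\end{theorem}

By Theorem \ref{thm:main} this is false for $\eta=0$ when $d\in\{2,3\}$.

\begin{remark}
Several ingredients have predecessors. A convex function with equal integrals under both marginals confines every martingale coupling to the sets on which it is affine. This drives the example of \cite{BJ} and underlies the convex pavings of \cite{DMT,OS}. That the shape of these sets can leave very few such functions is used by De March \cite[Section 4.1]{DM} in a counterexample to dual attainment. Our potential is a finite-dimensional instance of the duality for barycentric costs \cite{GRST,GJ}. Lemma \ref{lem:count}(b) is modelled on the first moment bound for increasing subsequences, see \cite{Ha}.
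\end{remark}

\section{Proofs}

We begin with the structure of \eqref{eq:P} for an arbitrary compactly supported pair $\mu\leqc\nu$ on $\R^d$. Omitting the dependence on $n$, put
\[
q_i=X_i-B_i,\qquad p_i=\|q_i\|^{\rho-2}q_i\quad(p_i=0\text{ if }q_i=0).
\]
We call $p_i$ the \emph{slope} of the index $i$. It determines $q_i$.

\begin{lemma}\label{lem:potential}
There are affine functions $\ell_i$ with gradients $p_i$ such that $\varphi_n=\max_i\ell_i$ and the \emph{cells}
\[
K_p=\operatorname{conv}\{Y_j:\ j\leq n,\ p\in\partial\varphi_n(Y_j)\},\qquad p\in\{p_1,\dots,p_n\},
\]
have the following properties.
\begin{itemize}
\item[(a)] If $a$ minimizes \eqref{eq:P} and $a_{ij}>0$, then $Y_j\in K_{p_i}$. Moreover $B_i\in K_{p_i}$, $\varphi_n=\ell_i$ on $K_{p_i}$, and $\int\varphi_n\de\bar\mu_n=\int\varphi_n\de\nu_n$.
\item[(b)] If $p_i\neq p_k$, $y\in K_{p_i}$ and $y'\in K_{p_k}$, then
\[
(y-y')\cdot(p_i-p_k)\geq0\quad\text{and}\quad\big((y+q_i)-(y'+q_k)\big)\cdot(p_i-p_k)>0.
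\]
\item[(c)] Almost surely, $\max_{i\leq n}\|q_i\|\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
At any minimizer, the derivative of the objective of \eqref{eq:P} with respect to $a_{ij}$ is $-\frac\rho n\,p_i\cdot Y_j$. So every minimizer maximizes $\sum a_{ij}\,p_i\cdot Y_j$ among doubly stochastic matrices. Linear programming duality gives numbers $u_i,v_j$ with $p_i\cdot Y_j\leq u_i+v_j$, with equality whenever $a_{ij}>0$ for some minimizer $a$. Put $\ell_i(y)=p_i\cdot y-u_i$. If $a_{ij}>0$, then $\varphi_n(Y_j)=v_j=\ell_i(Y_j)$. Thus $\ell_i$ touches $\varphi_n$, and the convex set $\{\varphi_n=\ell_i\}$ equals $\{y:p_i\in\partial\varphi_n(y)\}$. In particular $\varphi_n(B_i)=\sum_ja_{ij}\varphi_n(Y_j)$, and (a) follows.

Item (b) follows from the monotonicity of $\partial\varphi_n$ and the strict monotonicity of $q\mapsto\|q\|^{\rho-2}q$.

For (c), let $\varepsilon>0$ and cover the support of $\mu$ by finitely many balls of diameter $\varepsilon$ and positive mass. For large $n$ each of them contains a fixed positive fraction of the $X_k$. Since $D_n\to0$, every $i$ then admits an index $k$ with $\|X_i-X_k\|\leq\varepsilon$ and $\|q_k\|\leq\varepsilon$. All $q_i$ are bounded by the diameter of the support of $\nu$. Using $(B_i-B_k)\cdot(p_i-p_k)\geq0$ we get
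\[
C\varepsilon\geq(X_i-X_k)\cdot(p_i-p_k)\geq(q_i-q_k)\cdot(p_i-p_k)\geq\|q_i\|^\rho-C(\varepsilon+\varepsilon^{\rho-1}),
\]
with $C$ independent of $i$, $n$ and $\varepsilon$.
\end{proof}

Until the end of the proof of Theorem \ref{thm:main}, $\mu$ and $\nu$ are given by \eqref{eq:example}, and $e$ denotes a unit vector. For $x=re$ with $r>1$ we have
\begin{equation}\label{eq:gap}
\Phi(y)-\Phi(x)-\nabla\Phi(x)\cdot(y-x)=(\|y\|-1)_+-(e\cdot y-1)\geq0,
\end{equation}
with equality exactly when $y=se$ for some $s\geq1$. For $\|x\|<1$ the left-hand side equals $\Phi(y)$.

\begin{proof}[Proof of Lemma \ref{lem:couplings}]
The measures $(r-1)\de r$ on $I$ and $t^2(s-1)\de s$ on $J$ have the same mass. Let $\zeta$ be a coupling of them and put $\gamma=\zeta/(s-1)$. The first marginal of $\gamma$ is at most $2t\de r$, so $\gamma=\de r\,\gamma_r(\mathrm{d}s)$ with $\gamma_r(J)\leq2t$ and $\int(s-1)\de\gamma_r(s)=r-1$. For $r\in I$, send $re$ to $se$ according to $\gamma_r(\mathrm{d}s)$, and to $e$ with the remaining probability. Send each point of the small disc to the unit circle by the Poisson kernel. This is a martingale kernel, and by rotation invariance it maps $\mu$ to $\nu$. Hence $\mu\leqc\nu$.

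Conversely, let $\pi\in\Pi_M(\mu,\nu)$. The left-hand side of \eqref{eq:gap} has integral zero under $\pi$. So the small disc is sent to the unit circle, and the annulus $\{\|x\|\in I\}$ moves along rays. Consequently the part of $\pi$ that starts in the annulus has second marginal $(t-t^2)\sigma_1+t^2\int_J\sigma_s\de s$, whatever $\pi$ is, and this part can be optimized on its own. Also, $\gamma_\pi$ has mass $t^2$, and $\zeta=(s-1)\gamma_\pi$ is a coupling as above. By the martingale property, the integral of $\|y-x\|$ over this part equals
\[
2\int(s-r)\de\gamma_\pi=3t^2-2\int\frac{r-1}{s-1}\de\zeta(r,s).
\]
The mixed derivative of $(r-1)/(s-1)$ is strictly negative. The last integral is therefore maximized only by the decreasing rearrangement, and minimized only by the increasing one. Each is carried by the graph of a continuous function from $I$ to $J$.
\end{proof}

\begin{lemma}\label{lem:rigid}
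If $\psi:\R^2\to\R$ is convex and $\int\psi\de\mu=\int\psi\de\nu$, then $\psi=\ell+\kappa\Phi$ on $\{\|y\|\leq3\}$ for an affine function $\ell$ and a constant $\kappa\geq0$.
\end{lemma}

\begin{proof}
Use the martingale kernel of the previous proof, with $\zeta$ a product measure. Jensen's inequality for $\psi$ is an equality at $\mu$-almost every starting point. Choose such a point in the small disc and subtract from $\psi$ a supporting affine function there. Then $\psi\geq0$, and $\psi=0$ on the unit circle, hence on the unit disc. The kernel at $re$ has support $\{e\}\cup[2e,3e]$. So $\psi$ is affine on $[e,3e]$ for almost every $e$, and by continuity for every $e$. Thus $\psi(se)=b(e)(s-1)$ for $s\in[1,3]$, with a bounded function $b\geq0$.

A supporting affine function of $\psi$ at $2e$ agrees with $\psi$ on $[e,3e]$. It vanishes at $e$ and is nonpositive on the unit disc, so it equals $y\mapsto b(e)(e\cdot y-1)$. Evaluating it at $2e'$ gives
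\[
b(e')\geq b(e)\,(2e\cdot e'-1)=b(e)\,(1-\|e-e'\|^2).
\]
Exchanging $e$ and $e'$ we obtain $|b(e)-b(e')|\leq\|e-e'\|^2\sup b$. Hence $b$ is constant.
\end{proof}

\begin{lemma}\label{lem:thin}
Put $e_i=X_i/\|X_i\|$. Almost surely, as $n\to\infty$ along the integers for which $E_n$ occurs,
\[
\max_{i\leq n:\,\|X_i\|\in I}\ \max_{y\in K_{p_i}}\operatorname{dist}\big(y,[e_i,3e_i]\big)\longrightarrow0.
\]
\end{lemma}

\begin{proof}
Fix a realization with $\mu_n\to\mu$, $\nu_n\to\nu$ and $\max_i\|q_i\|\to0$. On $E_n$ the number $L_n=\max_i\|p_i-p_1\|$ is positive. The function $\psi_n=(\varphi_n-\ell_1)/L_n$ is convex and $1$-Lipschitz, vanishes at $B_1$, and has the same integral under $\bar\mu_n$ and $\nu_n$. Every subsequence therefore has a further subsequence along which $\psi_n$ converges locally uniformly to a function $\psi$ as in Lemma \ref{lem:rigid}.

The vector $\xi_i=(p_i-p_1)/L_n$ is a subgradient of $\psi_n$ at every point of $K_{p_i}$, in particular at $B_i$. We have $\xi_1=0$ and $\|\xi_i\|=1$ for some $i$. In the limit, $\psi$ has two different subgradients at points of the support of $\mu$, which lies in $\{\|y\|<3\}$. Hence $\kappa>0$.

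Now take indices $i=i(n)$ with $\|X_i\|\in I$ and points $y_n\in K_{p_i}$. Along a subsequence, $X_i\to x=re$, $y_n\to y$ with $\|y\|\leq3$, and $\xi_i\to\xi$. Since also $B_i\to x$, the vector $\xi$ is a subgradient of $\psi$ at both $x$ and $y$. As $\kappa>0$, equality holds in \eqref{eq:gap}. So $y\in[e,3e]$, which proves the claim.
\end{proof}

We call the two coordinates of a point its \emph{abscissa} and its \emph{height}, and work in the sets
\begin{align*}
W&=\{r(\cos\vartheta,\sin\vartheta):\ r\in I,\ |\vartheta|\leq\pi t\},\\
S&=\{r(\cos\vartheta,\sin\vartheta):\ 0.9\leq r\leq3,\ |\vartheta|\leq4t\}.
\end{align*}
A \emph{chain} is a finite sequence of non-vertical lines whose heights at abscissa $1.1$, and whose heights at abscissa $1.4$, form two nondecreasing sequences in $[-1,1]$. The next lemma is uniform over chains, so it applies to chains that depend on the sample.

\begin{lemma}\label{lem:count}
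\begin{itemize}
\item[(a)] There is an integer $m$, depending only on $t$, such that almost surely the following holds for all large $n$ and all $k\leq n/m$. Every union $U$ of $k$ arcs of the unit circle satisfies
\[
\nu(U)\leq\nu_n(U)+t^3.
\]
For every chain $\Lambda_1,\dots,\Lambda_k$ and all $w_1,\dots,w_k\geq0$ with $\sum_lw_l\leq1$, the set $Z$ of points of $W$ within vertical distance $w_l$ of $\Lambda_l$ for some $l$ satisfies
\[
\mu_n(Z)\leq t\sum_lw_l+t^3.
\]
\item[(b)] Let $\varepsilon\in(0,1)$ and let $A\subset I\times J$ be a Borel set with $64|A|\leq2^{-13/\varepsilon}$. Almost surely the following holds for all large $n$. If $i_1,\dots,i_k,j_1,\dots,j_k\leq n$ are $2k$ distinct indices, and $(\Lambda_l)$, $(\Lambda'_l)$ are chains with
\[
X_{i_l}\in\Lambda_l\cap S,\qquad Y_{j_l}\in\Lambda'_l\cap S,\qquad(\|X_{i_l}\|,\|Y_{j_l}\|)\in A\qquad(l\leq k),
\]
then $k<\varepsilon n$.
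\end{itemize}
\end{lemma}

\begin{proof}
Round the two heights of each line of a chain down to multiples of $1/n$. The result is again a chain, which we call a grid chain. Over the abscissae in $[0,3]$ each line moves vertically by at most $12/n$. There are $\binom{2n+k}{k}^2$ grid chains of length $k$.

(a) The set $Z$ is contained in the set $Z'$ defined by the grid chain and the widths $(\lceil nw_l\rceil+12)/n$. Since $\sum_l\lceil nw_l\rceil\leq2n$, there are at most $\binom{2n+k}k$ choices of these widths. On $W$ the density of $\mu$ is at most $1/6$ and the abscissa lies in $[1,1+2t]$. Therefore
\[
\mu(Z')\leq t\sum_l\Big(w_l+\frac{13}n\Big)\leq t\sum_lw_l+\frac2m.
\]
Likewise, $U$ contains a union $U'$ of at most $k$ half-open arcs whose endpoints have angles in $\frac{2\pi}n\mathbb Z$, with $\nu(U')\geq\nu(U)-2/m$.

Altogether there are at most $(n+3)(9m)^{3n/m}$ sets $Z'$ and $U'$. By Hoeffding's inequality, the empirical and the true measure of any one of them differ by more than $t^3/2$ with probability at most $2\exp(-nt^6/2)$. Choose $m$ with $2/m\leq t^3/2$ and $\frac3m\log(9m)<t^6/2$, and apply the Borel--Cantelli lemma.

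(b) It suffices to exclude $k=\lceil\varepsilon n\rceil$. A line of a grid chain is the graph of an affine function $f$ with $|f'|\leq7$. For $r\in[1,3]$ the function $\vartheta\mapsto r\sin\vartheta-f(r\cos\vartheta)$ has derivative at least $1/2$ on $[-4t,4t]$. So the angles in this interval at which its modulus is at most $12/n$ form a set of length at most $48/n$. A uniform angle falls in this set with probability at most $8/n$. The densities of $\|X_1\|$ on $I$ and of $\|Y_1\|$ on $J$ are at most $1$, and under both $\mu$ and $\nu$ the angle is uniform and independent of the radius.

Fix two grid chains and $2k$ distinct indices. The $2k$ sample points are independent. The probability that they lie in $S$, within vertical distance $12/n$ of their lines, with all $k$ pairs of radii in $A$, is thus at most $(64|A|/n^2)^k$. Summing over grid chains and indices gives the bound
\[
\binom{2n+k}{k}^4n^{2k}\Big(\frac{64|A|}{n^2}\Big)^k\leq2^{12n}(64|A|)^k\leq2^{-n}.
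\]
The Borel--Cantelli lemma concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:diffuse}]
Item (i): Outside $E_n$, all $q_i$ are equal to $q=\frac1n\sum_i(X_i-Y_i)$. From $\bar\mu_n\leqc\nu_n$ and $\Phi(X_i-q)\geq\Phi(X_i)-q\cdot\nabla\Phi(X_i)$ we then obtain
\begin{equation}\label{eq:coin}
\frac1n\sum_i\big(\Phi(X_i)-\Phi(Y_i)\big)\leq\Big(\frac1n\sum_i(X_i-Y_i)\Big)\cdot\Big(\frac1n\sum_i\nabla\Phi(X_i)\Big).
\end{equation}
The three averages have bounded, centred, i.i.d.\ terms. Those on the left have positive variance, because $\Phi(X_1)$ and $\Phi(Y_1)$ have different laws. By the law of the iterated logarithm, almost surely the right-hand side is $O(n^{-1}\log\log n)$ and \eqref{eq:coin} fails infinitely often. By the central limit theorem its probability tends to $1/2$.

\smallskip
Item (ii): Take $m$ from Lemma \ref{lem:count}(a), and put $\varepsilon=t^4/(m+3)$ and $\tau=2^{-13/\varepsilon}/64$. The annulus $\{\|x\|\in I\}$ is covered by $1/t$ rotated copies of $W$, and the lemmas apply equally to the rotated sample. It therefore suffices to prove
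\begin{equation}\label{eq:window}
\frac1n\sum_{(i,j)\in\mathcal E}a_{ij}\leq2000\,t^4,\qquad
\mathcal E=\{(i,j):\ a_{ij}>0,\ X_i\in W,\ (\|X_i\|,\|Y_j\|)\in A\}.
\end{equation}
Throughout, $n$ is large and $E_n$ occurs. How large $n$ has to be does not depend on $a$.

\smallskip
\emph{Step 1: The cells are ordered.} Let $P=\{p_i:X_i\in W\}$. By Lemma \ref{lem:potential}(c) and Lemma \ref{lem:thin}, we have $\|q_i\|\leq t/10$ for all $i$, and $K_p\subset S$ for all $p\in P$. Heights in $S$ lie in $[-12t,12t]$. Call a point $Y_j\in S$ \emph{inner} if $\|Y_j\|=1$ and \emph{outer} otherwise. Inner points have abscissa in $[1-t,1]$, and outer points have abscissa larger than $3/2$.

Let $X_i\in W$. The abscissa of $B_i$ lies in $(1,1+3t]$, so $B_i=\sum_ja_{ij}Y_j$ involves points of both kinds. If $\lambda$ is the total weight of the outer ones, then
\begin{equation}\label{eq:weight}
1+3t\geq(1-\lambda)(1-t)+\tfrac32\lambda,\qquad\text{so}\qquad\lambda\leq8t.
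\end{equation}
Let $z_i^-$ be the weighted mean of the inner points in this sum. Let $z_i^+$ be the point of abscissa $3/2$ on the segment from $z_i^-$ to the weighted mean of the outer points. Then $z_i^\pm\in K_{p_i}$, and by the same computation
\begin{equation}\label{eq:segment}
B_i=(1-\lambda_i)z_i^-+\lambda_iz_i^+\qquad\text{with }0\leq\lambda_i\leq8t.
\end{equation}
Let $\Lambda(i)$ be the line through $z_i^-+q_i$ and $z_i^++q_i$. It contains $X_i$, it is the graph of an affine function with derivative in $[-1,1]$, and its points of abscissa $1.1$ and $1.4$ lie in $K_{p_i}+q_i$.

Apply Lemma \ref{lem:potential}(b) to points of equal abscissa. The strict inequality, at abscissa $1.1$, shows that the elements of $P$ have distinct second coordinates. We order $P$ by this coordinate. The two inequalities then show that on every vertical line the cells $K_p$ appear weakly in this order from bottom to top, and so do the translated cells $K_{p_i}+q_i$. In particular, the lines $\Lambda(i)$ of indices with increasing slopes form a chain. Moreover, the lengths $h_p$ of the sections of the cells $K_p$ at abscissa $3/2$ satisfy
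\begin{equation}\label{eq:h}
\sum_{p\in P}h_p\leq24t.
\end{equation}

\smallskip
\emph{Step 2: A cell absorbs the arc at its foot.} For $p\in P$ let $U_p\subset S$ be the open arc of the unit circle between the two extreme inner sample points of $K_p$. It may be empty. Let $\omega_p$ be its length.

We claim that $U_p$ lies in the interior of $K_p$. Otherwise there are $z\in U_p$ and a unit vector $e$ with $e\cdot z\geq e\cdot y$ for all $y\in K_p$. This holds for the endpoints of the arc, so $y\mapsto e\cdot y$ attains its maximum over the closed arc at a point of $U_p$. Hence $e\in U_p$. But then an outer point $y\in K_p$ satisfies $e\cdot y\geq2\cos(8t)>1\geq e\cdot z$, a contradiction.

Thus $\partial\varphi_n=\{p\}$ on $U_p$. The arcs are therefore disjoint, and a point $Y_j\in U_p$ receives all its mass from indices of slope $p$. If $p_i\in P$, then $B_i\in S$, so $X_i$ lies in the part of the annulus with $|\vartheta|\leq5t$. This part has $\mu$-measure $5t^2/\pi<2t^2$. By the law of large numbers,
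\begin{equation}\label{eq:arcs}
\nu_n\Big(\bigcup_{p\in P}U_p\Big)\leq\frac1n\#\{i:p_i\in P\}\leq2t^2.
\end{equation}

\smallskip
\emph{Step 3: Large cells carry little mass.} Call $p\in P$ \emph{large} if it is the slope of at least $m$ indices, and \emph{small} otherwise. There are at most $n/m$ large slopes. By \eqref{eq:arcs} and Lemma \ref{lem:count}(a),
\[
\frac{1-t^2}{2\pi}\sum_{p\text{ large}}\omega_p\leq2t^2+t^3,\qquad\text{so}\qquad\sum_{p\text{ large}}\omega_p\leq13t^2.
\]
Put $w_p=2\omega_p+8th_p$. Together with \eqref{eq:h} this gives $\sum_{p\text{ large}}w_p\leq218t^2$.

For each large $p$ choose an index $k$ of slope $p$ with $X_k\in W$. If $i$ is another such index, then $q_i=q_k$ and $\|z_i^--z_k^-\|\leq\omega_p$. Hence $z_i^-+q_i$ is within vertical distance $2\omega_p$ of $\Lambda(k)$, and $z_i^++q_i$ is within vertical distance $h_p$ of it. By \eqref{eq:segment}, $X_i$ is within vertical distance $w_p$ of $\Lambda(k)$. The chosen lines form a chain, so Lemma \ref{lem:count}(a) yields
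\[
\frac1n\#\{i:\ X_i\in W,\ p_i\text{ large}\}\leq219t^3.
\]
For $(i,j)\in\mathcal E$ the point $Y_j$ is outer. By \eqref{eq:weight}, the pairs with $p_i$ large contribute at most $8t\cdot219t^3=1752t^4$ to \eqref{eq:window}.

\smallskip
\emph{Step 4: Small cells cannot follow $A$.} The set $S\cap\{\|y\|\geq2\}$ has $\nu$-measure $4t^3/\pi$, so it contains at most $2t^3n$ of the $Y_j$. By \eqref{eq:weight}, the pairs in $\mathcal E$ with $i=j$ contribute at most $16t^4$.

Let $\mathcal E'$ consist of the pairs in $\mathcal E$ with $i\neq j$ and $p_i$ small. Choose a maximal family $(i_l,j_l)_{l\leq k}$ in $\mathcal E'$ whose $2k$ indices are distinct and whose slopes $p_{i_l}$ are distinct, and number it by increasing slope. The lines $\Lambda(i_l)$ form a chain through the points $X_{i_l}$. Let $\Lambda'_l$ be the line joining $Y_{j_l}$ to an inner point of $K_{p_{i_l}}$. Its points of abscissa $1.1$ and $1.4$ lie in $K_{p_{i_l}}$, so by Step 1 these lines form a chain too. Lemma \ref{lem:count}(b) gives $k<\varepsilon n$.

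By maximality, every $(i,j)\in\mathcal E'$ satisfies $p_i=p_{i_l}$, or $i=j_l$, or $j\in\{i_l,j_l\}$, for some $l$. So $\mathcal E'$ is covered by at most $(m+1)k$ rows and $2k$ columns of $a$. It contributes at most $(m+3)\varepsilon=t^4$. Since $1752+16+1\leq2000$, this proves \eqref{eq:window}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $t$ with $2000t<\eta$. Let $\Gamma$ be one of the sets of Lemma \ref{lem:couplings}, and let $O\subset(\frac12,\infty)\times(\frac32,\infty)$ be an open neighbourhood of $\Gamma$ with $|O|\leq\tau$. The set
\[
\mathcal K=\{\pi\in\Pi_M(\mu,\nu):\ \gamma_\pi(O)\leq2000t^3\}
\]
is weakly compact, by the portmanteau theorem.

Every element of $\Pi_M(\bar\mu_n,\nu_n)$ has the form $\frac1n\sum a_{ij}\delta_{(B_i,Y_j)}$ for a minimizer $a$ of \eqref{eq:P}. To see this, split the mass evenly among coinciding points. This coupling is at $\W_1$-distance at most $D_n$ from $\pi^a$. Conversely, every minimizer gives such a martingale coupling. In particular, all limit points of couplings $\pi^a$ belong to $\Pi_M(\mu,\nu)$. Apply Proposition \ref{prop:diffuse}(ii) with $A=O\cap(I\times J)$. Almost surely, all limit points along the integers for which $E_n$ occurs belong to $\mathcal K$. Hence, for every continuous cost $c$,
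\begin{equation}\label{eq:liminf}
\liminf_{n\to\infty,\ E_n\text{ occurs}}\widehat V_{c,n}\geq\min_{\pi\in\mathcal K}\int c\de\pi\qquad\text{almost surely.}
\end{equation}
By Proposition \ref{prop:diffuse}(i), \eqref{eq:fail} holds for every $\delta<\min_{\mathcal K}\int c\de\pi-V_c^M(\mu,\nu)$.

Item (i): Take the set $\Gamma$ that belongs to $c$. Every minimizer of \eqref{eq:MOT} has $\gamma_\pi(O)=t^2>2000t^3$ and so lies outside $\mathcal K$. Thus the minimum over $\mathcal K$ is strictly larger than $V^M_c(\mu,\nu)$.

Item (ii): Let $f$ be smooth with compact support in $O$, with $0\leq f\leq1$ and $f=1$ on $\Gamma$. Put $c(x,y)=1-t^{-2}f(\|x\|,\|y\|)$. For $\pi\in\Pi_M(\mu,\nu)$ we have
\[
\int c\de\pi=1-t^{-2}\int f\de\gamma_\pi\in[0,1].
\]
This is zero if $\gamma_\pi$ is carried by $\Gamma$, and it is at least $1-2000t>1-\eta$ on $\mathcal K$.
\end{proof}

We turn to Theorem \ref{thm:cure}, so $\mu\leqc\nu$ is again a general compactly supported pair. Fix a closed cube $Q$, centred at the origin, whose interior contains both supports, and let $\|\cdot\|_Q$ be the supremum norm on $Q$. Let $\mathcal C$ be the set of convex $1$-Lipschitz functions on $\R^d$ that vanish at the origin. It is compact for locally uniform convergence. We use two known facts.

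First, for measures $\alpha,\beta$ on $Q$ of equal finite mass,
\begin{equation}\label{eq:dual}
\min_{\pi\in\Pi(\alpha,\beta)}\operatorname{def}(\pi)=\sup_{\chi\in\mathcal C}\int\chi\de(\alpha-\beta).
\end{equation}
See \cite[Section 3]{GRST} for the identity and \cite[Theorem 2.1]{ACJ} for attainment. Note that $\operatorname{def}$ is subadditive under sums and under Markov composition of couplings.

Second, by Bronshtein's theorem \cite{Br}, $\mathcal C$ is covered by $\exp(C\delta^{-d/2})$ balls of radius $\delta$ for $\|\cdot\|_Q$. By Hoeffding's inequality, the process $f\mapsto\sqrt n\int f\de(\mu_n-\mu)$ is sub-Gaussian with respect to $\|\cdot\|_Q$. For $d\leq3$, Dudley's bound \cite[Corollary 2.2.8]{VW} therefore gives
\begin{equation}\label{eq:dudley}
\EE\sup_{\chi,\chi'\in\mathcal C,\ \|\chi-\chi'\|_Q\leq\delta}\sqrt n\,\Big|\int(\chi-\chi')\de(\mu_n-\mu)\Big|\leq C\int_0^\delta u^{-d/4}\de u=C'\delta^{1-d/4},
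\end{equation}
and the same holds for $\nu$.

\begin{proof}[Proof of Theorem \ref{thm:cure}]
Since $D_n\to0$, limit points of admissible couplings belong to $\Pi_M(\mu,\nu)$. This gives the lower bound. It also settles the case $X_1=Y_1$ almost surely, in which $\Pi_M(\mu,\nu)$ is a singleton. In the remaining case, $D_n\geq\|\frac1n\sum_i(X_i-Y_i)\|$ and the central limit theorem give
\begin{equation}\label{eq:Dn}
n^{-1/2}=O_\PP(D_n).
\end{equation}
Fix a minimizer $\pi$ of \eqref{eq:MOT} and $\lambda\in(0,\frac12)$. We construct an admissible coupling that contains an approximate copy of $(1-2\lambda)\pi$.

\smallskip
\emph{Step 1: Smoothing the samples.} Take a finite Borel partition of $Q$ into sets $F$ of diameter at most $\delta$, discard those that are $\mu$-null, and put $\tilde\mu_n=\sum_F\mu_n(F)\,\mu(\,\cdot\,|F)$. If $T\chi$ denotes the conditional expectation of $\chi$ under $\mu$ given the partition, then
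\[
\int\chi\de(\mu_n-\tilde\mu_n)=\int(\chi-T\chi)\de(\mu_n-\mu).
\]
The map $\chi\mapsto\chi-T\chi$ is $2$-Lipschitz for the supremum norm. Its image contains $0$ and consists of functions bounded by $\delta$. As in \eqref{eq:dudley}, the expected supremum over $\mathcal C$ of the modulus of the last integral is at most $C\delta^{1-d/4}n^{-1/2}$. For a fixed partition, the density of $\tilde\mu_n$ with respect to $\mu$ tends uniformly to $1$.

We do the same for $\nu$, and let $\delta\to0$ slowly enough with $n$. This gives probability measures $\tilde\mu_n,\tilde\nu_n$ whose densities with respect to $\mu,\nu$ tend uniformly to $1$ in probability, and
\begin{equation}\label{eq:smooth}
\sup_{\chi\in\mathcal C}\Big|\int\chi\de(\mu_n-\tilde\mu_n)\Big|+\sup_{\chi\in\mathcal C}\Big|\int\chi\de(\nu_n-\tilde\nu_n)\Big|=o_\PP(n^{-1/2})=o_\PP(D_n).
\end{equation}

\smallskip
\emph{Step 2: Moving the displacement to a small part of the mass.} Put $\mu_n^\lambda=\frac1n\sum_i\delta_{X_i-q_i/\lambda}$. Since $B_i=(1-\lambda)X_i+\lambda(X_i-q_i/\lambda)$, we have
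\begin{equation}\label{eq:split}
\bar\mu_n\leqc(1-\lambda)\mu_n+\lambda\mu_n^\lambda.
\end{equation}
By Lemma \ref{lem:potential}(c), $\mu_n^\lambda$ converges to $\mu$ and is eventually carried by $Q$. For $\chi\in\mathcal C$ write
\[
G(\chi)=\int\chi\de(\nu-\mu)\geq0,\qquad N_n(\chi)=\int\chi\de(\mu_n-\nu_n)+G(\chi),
\]
and
\begin{align*}
H_n(\chi)&=\int\chi\de\big((1-\lambda)\mu_n+\lambda\mu_n^\lambda-\nu_n\big)+(1-2\lambda)G(\chi)\\
&=\frac\lambda n\sum_i\big(\chi(X_i-q_i/\lambda)-\chi(X_i)\big)+N_n(\chi)-2\lambda G(\chi).
\end{align*}
We claim that
\begin{equation}\label{eq:H}
\sup_{\chi\in\mathcal C}H_n(\chi)=o_\PP(D_n).
\end{equation}
The supremum is at least $H_n(0)=0$, so only an upper bound is needed.

Fix $\varepsilon,\delta_0>0$. Let $\chi_0\in\mathcal C$ with $G(\chi_0)=0$. For $x$ in the interior of $Q$, the compact sets
\[
\partial_\delta\chi_0(x)=\{\xi:\ \|\xi\|\leq1,\ \chi_0(y)\geq\chi_0(x)+\xi\cdot(y-x)-4\delta\text{ for all }y\in Q\}
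\]
decrease to $\partial\chi_0(x)$ as $\delta\downarrow0$. Their Hausdorff distance $g_\delta(x)\leq2$ to $\partial\chi_0(x)$ thus tends to $0$. By dominated convergence we can choose $\delta=\delta(\chi_0)\leq\delta_0$ with $\|g_\delta\|_{L^{\rho'}(\mu)}<\varepsilon$, where $\rho'=\rho/(\rho-1)$.

Suppose that $\chi\in\mathcal C$ satisfies $\|\chi-\chi_0\|_Q<\delta$, and that $n$ is so large that $\max_i\|q_i\|\leq\lambda\delta$. Then any $\xi\in\partial\chi(X_i-q_i/\lambda)$ belongs to $\partial_\delta\chi_0(X_i)$. With $\xi_0$ its nearest point in $\partial\chi_0(X_i)$,
\begin{align*}
\lambda\big(\chi(X_i-q_i/\lambda)-\chi(X_i)\big)\leq-\xi\cdot q_i
&\leq-\xi_0\cdot q_i+\|q_i\|\,g_\delta(X_i)\\
&\leq\chi_0(B_i)-\chi_0(X_i)+\|q_i\|\,g_\delta(X_i).
\end{align*}
We average over $i$. Since $\bar\mu_n\leqc\nu_n$ and $G(\chi_0)=0$, we have $\int\chi_0\de(\bar\mu_n-\mu_n)\leq-N_n(\chi_0)$. H\"older's inequality and the law of large numbers give, for large $n$ and simultaneously for all these $\chi$,
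\begin{equation}\label{eq:local}
H_n(\chi)\leq\varepsilon D_n+N_n(\chi)-N_n(\chi_0).
\end{equation}

Finitely many of the open sets $\{\|\chi-\chi_0\|_Q<\delta(\chi_0)\}$ cover the compact set $\{G=0\}\subset\mathcal C$. Outside their union $G$ is bounded below by a positive constant. There, $H_n\leq D_n+\sup_{\mathcal C}|N_n|-2\lambda G$ is negative for large $n$. By \eqref{eq:local} and \eqref{eq:dudley}, almost surely for large $n$,
\[
\sup_{\mathcal C}H_n\leq\varepsilon D_n+n^{-1/2}R_n,\qquad\text{where }R_n\geq0\text{ and }\EE R_n\leq C\delta_0^{1-d/4}.
\]
Since $\varepsilon$ and $\delta_0$ are arbitrary, \eqref{eq:H} follows from \eqref{eq:Dn}.

\smallskip
\emph{Step 3: The coupling.} Put $\alpha_n=(1-\lambda)\tilde\mu_n+\lambda\mu_n^\lambda$. We compose three couplings along
\[
\bar\mu_n\longrightarrow\alpha_n\longrightarrow\tilde\nu_n\longrightarrow\nu_n.
\]
By \eqref{eq:dual}, \eqref{eq:smooth} and \eqref{eq:split}, the first and the third can be chosen with defect $o_\PP(D_n)$. Any coupling $\pi'$ of probability measures $\alpha,\beta$ on $Q$ satisfies
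\[
\int\|y-x\|^2\de\pi'\leq\int\|y\|^2\de\beta-\int\|x\|^2\de\alpha+C\operatorname{def}(\pi').
\]
The two marginals of the first coupling both tend to $\mu$, and those of the third to $\nu$. So their mean square displacements tend to $0$ in probability.

With probability tending to one, $\alpha_n-(1-2\lambda)\mu$ and $\tilde\nu_n-(1-2\lambda)\nu$ are nonnegative measures of mass $2\lambda$. By \eqref{eq:dual}, \eqref{eq:smooth} and \eqref{eq:H}, they have a coupling $\pi'_n$ with defect $o_\PP(D_n)$. We take $(1-2\lambda)\pi+\pi'_n$ as the second coupling.

The composition has defect $o_\PP(D_n)$, so it is admissible with probability tending to one. Since $c$ is uniformly continuous on $Q\times Q$, its cost is at most
\[
(1-2\lambda)V^M_c(\mu,\nu)+2\lambda\sup_{Q\times Q}|c|+o_\PP(1).
\]
Letting $\lambda\to0$ completes the proof.
\end{proof}

\begin{remark}[Variations]
Alfonsi, Corbetta and Jourdain also consider the opposite repair. It keeps $\mu_n$ and replaces $\nu_n$ by a $\W_\rho$-nearest measure $\bar\nu_n$ with $\mu_n\leqc\bar\nu_n$. Theorem \ref{thm:main} holds for $V^M_c(\mu_n,\bar\nu_n)$ as well.

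Indeed, for a minimizer $a$ of \eqref{eq:P} the measure $\frac1n\sum a_{ij}\delta_{Y_j+q_i}$ dominates $\mu_n$, so $\W_\rho(\bar\nu_n,\nu_n)\leq D_n$. Glue a martingale coupling $(X,Y')$ of $\mu_n$ and $\bar\nu_n$ to an optimal coupling $(Y',Y)$ of $\bar\nu_n$ and $\nu_n$. Then
\[
\big\|X-\EE[Y\,|\,X]\big\|_{L^\rho}\leq\|Y'-Y\|_{L^\rho}\leq D_n,
\]
so the law of $(X,Y)$ is $\pi^{a'}$ for a minimizer $a'$ of \eqref{eq:P}. The costs in Theorem \ref{thm:main} are Lipschitz, and \eqref{eq:liminf} follows as before.
\end{remark}

\begin{remark}
The singular part of $\nu$ is used in an essential way in Steps 2 and 3 of the proof of Proposition \ref{prop:diffuse}. We do not know whether the scheme can fail in the plane when both marginals are absolutely continuous. In Theorem \ref{thm:cure}, the restriction $d\leq3$ is used only for the convergence of the entropy integral in \eqref{eq:dudley} and \eqref{eq:smooth}.
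\end{remark}

\end{document}
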